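# A Short Proof of the Existence of Optimal Controls for 2D Stokes Equations with Variable Density and Viscosity

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the theorem of Baranovskii, Lenes, Mallea-Zepeda, Rodríguez and Vásquez on the existence of optimal controls for steady planar Stokes flow with mixed Dirichlet and Navier slip conditions. The viscosity is a given uniformly positive continuous function, and the density is a bounded continuous function of the stream function. The controls range over nonempty closed convex sets, each control is bounded or penalized, and the cost is weakly lower semi-continuous and bounded below. The nonlinearity is handled by one observation: point values of the stream function are bounded linear functionals of the velocity. By dominated convergence, the state equation is therefore a fixed-point equation for a weakly sequentially continuous map. This gives both a state, through Brouwer's theorem, and an optimal state, through weak compactness.

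## 1. Introduction

Let $\Omega\subset\mathbb R^2$ be a bounded domain with $C^1$ boundary $\Gamma=\overline\Gamma_1\cup\overline\Gamma_2\cup\overline\Gamma_3$, where the parts $\Gamma_i$ are disjoint, and let $\mathbf n$ be the outward normal. The velocity $\mathbf u$, pressure $\pi$ and density $\rho$ of a nonhomogeneous fluid are governed by

$$
-\operatorname{div}[\mu D(\mathbf u)]+\nabla\pi=\rho\mathbf f,\qquad \mathbf u\cdot\nabla\rho=0,\qquad \operatorname{div}\mathbf u=0\quad\text{in }\Omega, \tag{1}
$$

where $D(\mathbf u)=\frac12(\nabla\mathbf u+\nabla\mathbf u^\top)$, with the boundary conditions

$$
\begin{gathered}
\mathbf u=\mathbf u_0,\ \ \rho=\rho_0\ \text{ on }\Gamma_1,\qquad \mathbf u=\mathbf g\ \text{ on }\Gamma_2,\\
\mathbf u\cdot\mathbf n=0,\ \ [\mu D(\mathbf u)\mathbf n+\alpha\mathbf u]_{\rm tang}=\mathbf 0\ \text{ on }\Gamma_3 .
\end{gathered}\tag{2}
$$

Here $\mu$ is the viscosity and $\alpha\ge0$ is the friction coefficient. The force $\mathbf f$ and the boundary velocity $\mathbf g$ are the controls.

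Frolov [2] removed the transport equation from such problems by writing the density as a function of the stream function. His formulation was applied to discontinuous densities by Santos [3], to micropolar fluids by Vitoriano e Silva [4], and to density-dependent viscosity by He and Liao [5]. Illarionov [6] introduced it into optimal control, and Mallea-Zepeda, Ortega-Torres and Villamizar-Roa [7] continued this work with Navier slip conditions.

For (1), (2), Baranovskii et al. [1] proved that a global optimal solution exists ([1], Theorem 3, which rests on the solvability result [1], Theorem 1). Their proof has two separate nonlinear parts. First, the compact embedding $H^2(\Omega)\subset C(\overline\Omega)$ and an estimate for the difference of two solutions show that an auxiliary operator is completely continuous, so that Schauder's theorem applies. Second, the controls are allowed to vary, and compact embeddings are used again to pass to the limit in the equation and the boundary conditions. Complete continuity is also the basis of the existence proof in [4].

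The purpose of this paper is to prove the same two theorems without complete continuity. One short lemma (Lemma 2) replaces both nonlinear parts. It needs no compact embedding, no difference estimate and no strong convergence of velocities, and Brouwer's theorem takes the place of Schauder's.

The general devices are classical. Fixed points of weakly continuous maps go back to Schauder [8], and Franců [9] advocates weak continuity as an elementary route to existence theorems. Our finite-dimensional approximation is the usual Galerkin argument, and the minimization is the usual direct method [10]. That weak convergence implies pointwise convergence is a basic property of reproducing kernel spaces [11]. Our contribution is to combine these so that one continuity statement carries the whole proof.

Section 2 fixes the setting. Section 3 proves the two lemmas, the existence of weak solutions, and their uniqueness under a smallness condition. Section 4 proves the main theorem and, by the same argument, the result of [1] on the marginal function. The optimality conditions in [1], Section 4.2, are separate results that we neither use nor reprove.

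## 2. Preliminaries

### 2.1. Notation and Function Spaces

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the scalar product and norm of $L^2(\Omega)$, $\|\cdot\|_1$ for the $H^1$-norm, and $\rightharpoonup$ for weak convergence. The velocity spaces are

$$
\begin{aligned}
\mathbf H_\sigma&=\{\mathbf v\in\mathbf H^1(\Omega):\operatorname{div}\mathbf v=0,\ \mathbf v\cdot\mathbf n=0\text{ on }\Gamma_3\},\\
\mathbf V_\sigma&=\{\mathbf v\in\mathbf H_\sigma:\mathbf v=\mathbf 0\text{ on }\Gamma\setminus\Gamma_3\}.
\end{aligned}
$$

Both are separable Hilbert spaces with the norm $\|\cdot\|_1$. Let $L:\mathbf H^{1/2}(\Gamma)\to\mathbf H^1(\Omega)$ be a bounded linear right inverse of the trace, and put $\|\mathbf h\|_{1/2}=\|L\mathbf h\|_1$. Extending by zero, we regard $\mathbf H_0^{1/2}(\Gamma_i)$ as the closed subspace of $\mathbf H^{1/2}(\Gamma)$ whose elements vanish outside $\Gamma_i$.

We use two textbook facts, valid in every bounded Lipschitz domain.

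* **Korn's inequality** ([12], Chapter III, Section 3). If $\Gamma_1$ is a boundary arc of positive length, there is $\kappa>0$ such that $\kappa\|\mathbf v\|_1^2\le\|D(\mathbf v)\|^2$ for all $\mathbf v\in\mathbf H^1(\Omega)$ vanishing on $\Gamma_1$.
* **Right inverse of the divergence** ([13], Chapter I, Corollary 2.4). There is a bounded linear map $B:\{q\in L^2(\Omega):\int_\Omega q=0\}\to\mathbf H_0^1(\Omega)$ with $\operatorname{div}Bq=q$.

### 2.2. Weak Solutions

The following setting is that of [1], and is assumed throughout:

* $\Gamma_1$ is a closed arc of positive length with initial point $\mathbf x_0$;
* $\mathbf u_0\in\mathbf H_0^{1/2}(\Gamma_1)$, and either $\mathbf u_0\cdot\mathbf n>0$ on $\Gamma_1$ or $\mathbf u_0\cdot\mathbf n<0$ on $\Gamma_1$;
* $\rho_0\in C(\Gamma_1)$ is positive, and $\mu\in C(\overline\Omega)$ satisfies $0<\mu_*\le\mu\le\mu^*$;
* each $\mathbf u\in\mathbf H_\sigma$ has a stream function $N\mathbf u\in H^2(\Omega)$, determined by $\nabla N\mathbf u=(-u_2,u_1)$ and $(N\mathbf u)(\mathbf x_0)=0$.

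The last item is built into the definition of weak solutions in [1]. It holds whenever the fields in $\mathbf H_\sigma$ have zero flux through each component of $\Gamma$, for instance when $\Omega$ is simply connected ([13], Chapter I, Theorem 3.1).

The operator $N$ is linear. Poincaré's inequality bounds the $H^2$-norm of $N\mathbf u$ minus its mean by a multiple of $\|\mathbf u\|_1$. Since $H^2(\Omega)\subset C(\overline\Omega)$ continuously and $(N\mathbf u)(\mathbf x_0)=0$, we get

$$
|(N\mathbf u)(\mathbf x)|\le C_N\|\mathbf u\|_1\qquad(\mathbf x\in\overline\Omega). \tag{3}
$$

Orient $\Gamma_1$ so that $\Omega$ lies on its left. If $\mathbf u=\mathbf u_0$ on $\Gamma_1$, then $N\mathbf u$ coincides there with $\psi_0(\mathbf x)=\int_{\mathbf x_0}^{\mathbf x}\mathbf u_0\cdot\mathbf n\,ds$, which is continuous and strictly monotone along $\Gamma_1$. We fix any bounded continuous function $\eta:\mathbb R\to(0,\infty)$ with $\eta\circ\psi_0=\rho_0$. For such $\mathbf u$, the density $\rho=\eta(N\mathbf u)$ automatically equals $\rho_0$ on $\Gamma_1$. It also satisfies $\operatorname{div}(\rho\mathbf u)=0$, because $\rho\mathbf u$ is the rotated gradient of $\int_0^{N\mathbf u}\eta(s)\,ds$.

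A *control* is a pair $(\mathbf f,\mathbf g)\in\mathbf L^2(\Omega)\times\mathbf H_0^{1/2}(\Gamma_2)$ for which $\mathbf u_{\mathbf g}=\mathbf u_0+\mathbf g$ satisfies $\int_\Gamma\mathbf u_{\mathbf g}\cdot\mathbf n=0$. The controls form a closed affine subspace, so weak limits of controls are controls. Put

$$
a(\mathbf u,\mathbf v)=(\mu D(\mathbf u),D(\mathbf v))+\alpha\int_{\Gamma_3}\mathbf u\cdot\mathbf v .
$$

**Definition 1** (Weak solution [1])**.** A field $\mathbf u\in\mathbf H_\sigma$, with density $\rho=\eta(N\mathbf u)$, is a weak solution of (1), (2) for the control $(\mathbf f,\mathbf g)$ if

$$
\mathbf u=\mathbf u_{\mathbf g}\ \text{ on }\Gamma\setminus\Gamma_3,\qquad a(\mathbf u,\mathbf v)=(\eta(N\mathbf u)\mathbf f,\mathbf v)\quad\forall\,\mathbf v\in\mathbf V_\sigma . \tag{4}
$$

## 3. Existence and Uniqueness of Weak Solutions

We first solve the linear problem, with boundary data in the space

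$$
\mathbf Y=\Big\{\mathbf h\in\mathbf H^{1/2}(\Gamma):\ \mathbf h=\mathbf 0\text{ on }\Gamma_3,\ \int_\Gamma\mathbf h\cdot\mathbf n=0\Big\}.
$$

Below, $C$ denotes constants depending only on $\Omega$, $\Gamma_1$, $\mu_*$ and $\mu^*$.

**Lemma 1.** *For every $(\mathbf F,\mathbf h)\in\mathbf L^2(\Omega)\times\mathbf Y$ there is exactly one $\mathbf u=S(\mathbf F,\mathbf h)\in\mathbf H_\sigma$ such that $\mathbf u=\mathbf h$ on $\Gamma\setminus\Gamma_3$ and $a(\mathbf u,\mathbf v)=(\mathbf F,\mathbf v)$ for all $\mathbf v\in\mathbf V_\sigma$. The map $S$ is linear, and $\|S(\mathbf F,\mathbf h)\|_1\le C(\|\mathbf F\|+\|\mathbf h\|_{1/2})$.*

**Proof.** Since $\int_\Omega\operatorname{div}L\mathbf h=\int_\Gamma\mathbf h\cdot\mathbf n=0$, we may use the standard lifting $\mathbf e=L\mathbf h-B\operatorname{div}L\mathbf h$. It is divergence-free, has trace $\mathbf h$, and satisfies $\|\mathbf e\|_1\le C\|\mathbf h\|_{1/2}$. The conditions on $\mathbf u=\mathbf e+\mathbf w$ become

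$$
\mathbf w\in\mathbf V_\sigma,\qquad a(\mathbf w,\mathbf v)=(\mathbf F,\mathbf v)-(\mu D(\mathbf e),D(\mathbf v))\quad\forall\,\mathbf v\in\mathbf V_\sigma .
$$

By Korn's inequality, the bounded symmetric form $a$ satisfies $a(\mathbf v,\mathbf v)\ge\kappa\mu_*\|\mathbf v\|_1^2$ on $\mathbf V_\sigma$. The Riesz representation theorem gives a unique $\mathbf w$, linear in $(\mathbf F,\mathbf h)$. Taking $\mathbf v=\mathbf w$ yields $\kappa\mu_*\|\mathbf w\|_1\le\|\mathbf F\|+\mu^*\|\mathbf e\|_1$. □

For $\mathbf u\in\mathbf H_\sigma$ and a control $(\mathbf f,\mathbf g)$, define

$$
T(\mathbf u,\mathbf f,\mathbf g)=S\big(\eta(N\mathbf u)\mathbf f,\ \mathbf u_{\mathbf g}\big).
$$

Then (4), including its boundary condition, says exactly that $\mathbf u=T(\mathbf u,\mathbf f,\mathbf g)$. Moreover, for every $\mathbf u\in\mathbf H_\sigma$,

$$
\|T(\mathbf u,\mathbf f,\mathbf g)\|_1\le R(\mathbf f,\mathbf g):=C\big(\|\eta\|_\infty\|\mathbf f\|+\|\mathbf u_{\mathbf g}\|_{1/2}\big). \tag{5}
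$$

**Lemma 2** (Weak continuity)**.** *If $\mathbf u_m\rightharpoonup\mathbf u$ in $\mathbf H_\sigma$ and the controls $(\mathbf f_m,\mathbf g_m)$ converge weakly to $(\mathbf f,\mathbf g)$, then $T(\mathbf u_m,\mathbf f_m,\mathbf g_m)\rightharpoonup T(\mathbf u,\mathbf f,\mathbf g)$ in $\mathbf H_\sigma$.*

**Proof.** By (3), the map $\mathbf v\mapsto(N\mathbf v)(\mathbf x)$ is a bounded linear functional for each $\mathbf x$. Hence $\rho_m=\eta(N\mathbf u_m)$ converges pointwise to $\rho=\eta(N\mathbf u)$, with $|\rho_m|\le\|\eta\|_\infty$. For any $\boldsymbol\varphi\in\mathbf L^2(\Omega)$, dominated convergence gives $\rho_m\boldsymbol\varphi\to\rho\boldsymbol\varphi$ in $\mathbf L^2(\Omega)$, so

$$
(\rho_m\mathbf f_m,\boldsymbol\varphi)=(\mathbf f_m,\rho_m\boldsymbol\varphi)\longrightarrow(\mathbf f,\rho\boldsymbol\varphi)=(\rho\mathbf f,\boldsymbol\varphi).
$$

Thus $(\rho_m\mathbf f_m,\mathbf u_{\mathbf g_m})\rightharpoonup(\rho\mathbf f,\mathbf u_{\mathbf g})$, and the bounded linear map $S$ preserves weak convergence. □

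**Theorem 1** (Existence)**.** *In the setting of Section 2.2, every control $(\mathbf f,\mathbf g)$ has a weak solution, and every such solution satisfies $\|\mathbf u\|_1\le R(\mathbf f,\mathbf g)$.*

**Proof.** The estimate is (5). Write $T\mathbf u$ for $T(\mathbf u,\mathbf f,\mathbf g)$. Let $(\mathbf b_j)$ be an orthonormal basis of $\mathbf H_\sigma$, and let $P_m$ be the orthogonal projection onto the span of $\mathbf b_1,\dots,\mathbf b_m$. By (5), $P_mT$ maps the closed ball of radius $R(\mathbf f,\mathbf g)$ in this span into itself. It is continuous by Lemma 2, since $P_m$ has finite rank. Brouwer's theorem gives $\mathbf u_m=P_mT\mathbf u_m$ in that ball, so

$$
(\mathbf u_m-T\mathbf u_m,\mathbf b_j)_{\mathbf H^1}=0\qquad(j\le m).
$$

Along a subsequence $\mathbf u_m\rightharpoonup\mathbf u$. Lemma 2 gives $(\mathbf u-T\mathbf u,\mathbf b_j)_{\mathbf H^1}=0$ for every $j$, that is, $\mathbf u=T\mathbf u$. □

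The next statement, corresponding to [1], Theorem 2, is not needed for the control problem.

**Theorem 2** (Uniqueness)**.** *If, in addition, $\eta$ is Lipschitz with constant $\ell$ and $\kappa\mu_*>C_N\ell\|\mathbf f\|$, then the weak solution is unique.*

**Proof.** The difference $\mathbf w$ of two solutions with densities $\rho_1,\rho_2$ lies in $\mathbf V_\sigma$. By (4) and (3),

$$
\kappa\mu_*\|\mathbf w\|_1^2\le a(\mathbf w,\mathbf w)=((\rho_1-\rho_2)\mathbf f,\mathbf w)\le C_N\ell\|\mathbf f\|\,\|\mathbf w\|_1^2 ,
$$

so $\mathbf w=\mathbf 0$. □

## 4. Optimal Control Problem

Let $\mathcal F\subset\mathbf L^2(\Omega)$ and $\mathcal G\subset\mathbf H_0^{1/2}(\Gamma_2)$ be closed and convex. Assume that $\mathcal F$ and the closed convex set

$$
\mathcal G_{\mathbf u_0}=\Big\{\mathbf g\in\mathcal G:\int_\Gamma\mathbf u_{\mathbf g}\cdot\mathbf n=0\Big\}
$$

are nonempty. Let $\widehat{\mathfrak J}:\mathbf H_\sigma\to\mathbb R$ be weakly lower semi-continuous and bounded below, and let $\alpha_f,\alpha_g\ge0$. The problem is to minimize

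$$
\mathfrak J(\mathbf u,\mathbf f,\mathbf g)=\widehat{\mathfrak J}(\mathbf u)+\frac{\alpha_f}2\|\mathbf f\|^2+\frac{\alpha_g}2\|\mathbf g\|_{1/2}^2
$$

over the admissible set

$$
\mathcal Z_{\rm ad}=\{(\mathbf u,\mathbf f,\mathbf g)\in\mathbf H_\sigma\times\mathcal F\times\mathcal G_{\mathbf u_0}:\ \mathbf u=T(\mathbf u,\mathbf f,\mathbf g)\}.
$$

A minimizer is called a *global optimal solution*. Since norms are weakly lower semi-continuous, so is $\mathfrak J$.

### 4.1. Existence of Global Optimal Solutions

**Theorem 3** (Existence of optimal solutions)**.** *Under the assumptions of Section 2.2 and of this section, suppose that*

$$
(\alpha_f>0\ \text{ or }\ \mathcal F\text{ is bounded})\quad\text{and}\quad(\alpha_g>0\ \text{ or }\ \mathcal G_{\mathbf u_0}\text{ is bounded}). \tag{6}
$$

*Then a global optimal solution exists.*

Condition (6) includes both alternatives of [1], Theorem 3: both sets bounded, or both weights positive.

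**Proof.** By Theorem 1, $\mathcal Z_{\rm ad}\neq\varnothing$. Take a minimizing sequence $z_m=(\mathbf u_m,\mathbf f_m,\mathbf g_m)$. Its controls are bounded, by (6) and the lower bound on $\widehat{\mathfrak J}$, and so its velocities are bounded by (5). Along a subsequence, $z_m\rightharpoonup z=(\mathbf u,\mathbf f,\mathbf g)$.

Closed convex sets are weakly closed, so $(\mathbf f,\mathbf g)\in\mathcal F\times\mathcal G_{\mathbf u_0}$. Lemma 2 turns $\mathbf u_m=T(z_m)$ into $\mathbf u=T(z)$. Hence $z\in\mathcal Z_{\rm ad}$, and

$$
\mathfrak J(z)\le\liminf_{m\to\infty}\mathfrak J(z_m)=\inf_{\mathcal Z_{\rm ad}}\mathfrak J .\qquad\square
$$

### 4.2. Marginal Function

Let $\Phi(\mathcal F,\mathcal G)=\inf_{\mathcal Z_{\rm ad}}\mathfrak J$, and let $d(\mathcal U,\mathcal W)=\sup_{u\in\mathcal U}\operatorname{dist}(u,\mathcal W)$ be the one-sided Hausdorff distance. The preceding argument also gives [1], Theorem 6.

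**Theorem 4** (Lower semi-continuity of the marginal function)**.** *For $k\ge0$, let $\mathcal F^k$ and $\mathcal G^k$ be bounded, closed and convex, with $\mathcal F^k$ and $\mathcal G^k_{\mathbf u_0}$ nonempty. If $d(\mathcal F^k,\mathcal F^0)\to0$ and $d(\mathcal G^k_{\mathbf u_0},\mathcal G^0_{\mathbf u_0})\to0$, then*

$$
\Phi(\mathcal F^0,\mathcal G^0)\le\liminf_{k\to\infty}\Phi(\mathcal F^k,\mathcal G^k).
$$

**Proof.** Pass to a subsequence realizing the lower limit, and let $z_k=(\mathbf u_k,\mathbf f_k,\mathbf g_k)$ be optimal for $(\mathcal F^k,\mathcal G^k)$. The distances $\operatorname{dist}(\mathbf f_k,\mathcal F^0)$ and $\operatorname{dist}(\mathbf g_k,\mathcal G^0_{\mathbf u_0})$ tend to zero. Hence the controls are bounded, and by (5) so is $z_k$. Along a further subsequence $z_k\rightharpoonup z=(\mathbf u,\mathbf f,\mathbf g)$, and $\mathbf u=T(z)$ by Lemma 2.

The distance to a convex set is convex and continuous, hence weakly lower semi-continuous. Therefore $\mathbf f\in\mathcal F^0$ and $\mathbf g\in\mathcal G^0_{\mathbf u_0}$, and $\Phi(\mathcal F^0,\mathcal G^0)\le\mathfrak J(z)\le\liminf_k\mathfrak J(z_k)$. □

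## 5. Conclusions

In the stream function formulation, the state equation is $\mathbf u=T(\mathbf u,\mathbf f,\mathbf g)$. The map $T$ is bounded uniformly in $\mathbf u$ and is weakly sequentially continuous in all three variables. These two properties suffice for the existence of states, the existence of optimal solutions, and the lower semi-continuity of the marginal function, under the hypotheses of [1]. The continuity is used in the same way each time: for Galerkin approximations, for a minimizing sequence, and for the optimizers of perturbed problems.
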